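# Strongly proper optimums as ideal points, and the convex cones which contain a Schauder basis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a minimal solution of a multiobjective program, with values in an infinite-dimensional real Banach space, minimizes every coordinate of the objective in some Schauder basis with positive coefficient functionals. The answer comes from a characterization of the convex cones which contain a Schauder basis of the whole space. No lattice structure is assumed. In a superreflexive space with a basis, a convex cone with dense span contains a basis if and only if it contains uniformly complemented, uniformly basic sequences of all finite lengths. In $L_p$, $2\le p<\infty$, and so in separable Hilbert space, a closed pointed convex cone with dense span contains a basis if and only if it has no bounded base. For $1<p<2$ this last statement is false.

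2020 Math. Subject Class.: 90C29, 90C48, 46B15, 46B40.

Key words: Strongly proper optimum. Ideal point. Convex cone. Schauder basis. Bounded base. Complemented subspace.

## 1. INTRODUCTION

We consider the program

$$\left.\begin{array}{c}\operatorname{Min} f(x)\\ x\in D\end{array}\right\}\tag{1}$$

where $f$ takes values in an ordered Banach space $Y$. Its solutions are minimal elements, whereas the duality theory closest to the scalar one, such as that of [11], is designed for minimums. Balbás, Jiménez Guerra and Núñez [2] studied how a positive operator can turn a minimal solution into a minimum. They proved that if the weights supporting the solution separate the points of $Y$, then the operator can be an isometry, so that the solution is strongly proper. The new order, however, is only known to be given by a closed pointed cone.

When $Y$ has finite dimension $n$, much more is true. Taking $n$ independent supporting weights as coordinates, the solution becomes an ideal point, and (1) splits into $n$ scalar programs with a common solution. We ask when the same can be done in infinite dimension, with a Schauder basis. The supporting weights form a convex cone, so the underlying question is: *which convex cones contain a basis of the whole space?*

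For the positive cone of $L_p$ this question was posed by Powell and Spaeth [9]. It was answered affirmatively for $p=1$ in [6], for $p=2$ in [4], and for all $1\le p<\infty$ by Freeman, Liehr and Taylor [3], who also obtain bases with non-negative coefficient functionals. For Schauder frames, which allow redundancy, any set with dense span suffices in a separable space with the bounded approximation property [4]. In $L_p$ every vector is a difference of two positive vectors of no larger norm, and disjoint positive functions span a complemented copy of $\ell_p$. A cone of supporting weights may have neither property.

Theorem 7 answers the question for every convex cone of every infinite-dimensional real Banach space. Given a basis of the space, unrelated to the cone, it suffices that the cone have dense span and contain long, uniformly complemented, uniformly basic sequences almost supported on the tails of that basis. Corollary 8 gives intrinsic criteria in reflexive and superreflexive spaces with a basis. Theorems 9 and 10 show that, for closed pointed cones with dense span in $L_p$, $1<p<\infty$, a bounded base is the only obstruction exactly when $p\ge2$. Theorems 11 and 12 return to (1). For instance, let $Y$ be an infinite-dimensional separable Hilbert space whose ordering cone has dense span. Then a solution is an ideal point in some basis with positive coordinates if and only if a cone $\Gamma$ attached to it is pointed and has empty interior.

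The idea of attaching a very conditional positive system to the two parts of a vector comes from [6] and [4]. The dichotomy in Proposition 5 is in the spirit of Pełczyński and Singer [8], and its first two steps use versions of the bases of types $P$ and $P^*$ of [10]. Unlike [3] and [4], we do not obtain basis constants close to 1.

## 2. PRELIMINARIES AND NOTATIONS

All spaces are real, $V'$ is the dual of $V$, and $u\otimes a$ is the operator $x\mapsto a(x)u$. Direct sums formed from two given spaces carry the sum norm, and $L_p=L_p(0,1)$. Convex cones contain $0$. A cone $K\subset V$ has a *bounded base* if some $\varphi\in V'$ satisfies $\varphi(v)\ge\|v\|$ on $K$.

In (1), $Y$ is ordered by a pointed closed convex cone $Y_+$. For $x_0\in D$, let $\Gamma$ be the closed convex cone generated by $Y_+$ and $f(D)-f(x_0)$. Its dual cone is the cone of supporting weights

$$M=\{y'\in Y'_+:\ y'(f(x_0))\le y'(f(x))\text{ for every }x\in D\}.$$

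It separates the points of $Y$ if and only if $\Gamma$ is pointed.

### Definition 1

We call $x_0$ a *coordinate optimum* of (1) if $Y$ has a Schauder basis whose coefficient functionals all belong to $M$.

In that case, let $W$ be $Y$ with the coordinatewise order of this basis, and let $T$ be the identity. Then $x_0$ is a strongly proper $(T,W)$-optimum in the sense of [2].

"Basis" will mean Schauder basis. A finite or infinite basic sequence is *$C$-basic* if its projections onto intervals of indices have norm at most $C$. Every basis is 1-basic for an equivalent norm. A subspace is *$C$-complemented* if it is the range of a projection of norm at most $C$.

We use the elementary theory of bases as in [1]. In particular, uniformly basic bases of the terms of a finite-dimensional decomposition concatenate to a basis, and normalized basic sequences in reflexive spaces are weakly null. We also use two classical results.

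**(A)** (Gurarii and James; see [5].) If $V$ is superreflexive, then for every $C$ there are $s>1$ and $c$ such that $\|\sum t_iv_i\|\le c(\sum|t_i|^s)^{1/s}$ for every normalized $C$-basic sequence $(v_i)$ in $V$.

**(B)** (See [7] and [1].) A normalized weakly null sequence in $\ell_p$, $1<p<\infty$, or in $L_p$, $2\le p<\infty$, has a basic subsequence with complemented span. The same holds for a normalized sequence in $L_p$, $1<p<\infty$, which tends to $0$ in measure.

Given a basis, the order and the modulus of vectors and functionals are understood coordinatewise. If $(e_j)$ is a 1-basic basis of $E$, with coefficient functionals $e_j'$, and $I$ is a finite interval of integers, we put $E_I=\operatorname{span}\{e_j:j\in I\}$. Functionals on $E_I$ are extended by zero, which preserves their norms.

### Definition 2

The *defect* of a basis $(x_j)$ of a finite-dimensional normed space $F$ is

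$$\gamma=\max\{\|b\|:\ a,b\in F',\ \|a\|\le1,\ |b(x_j)|\le a(x_j)\text{ for every }j\}.$$

### Lemma 3

For every $h\in F$ there is $p\ge|h|$ with $\|p\|\le\gamma\|h\|$. For every nonzero functional $a\ge0$ there is $u\ge0$ with $a(u)=1$ and $\|u\|\le\gamma/\|a\|$.

### Proof

If there is no such $p$, separation gives $a\ge0$ with $\|a\|=1$ and $a(|h|)>\gamma\|h\|$. Changing signs in $a$, we get $b$ with $|b|=a$ and $b(h)=a(|h|)$. This contradicts the definition of $\gamma$. For the second assertion, apply the first to a unit vector at which $a$ attains its norm, and rescale. ∎

### Lemma 4

Let a $C$-basic basis $(x_j)$ of $F$ be divided into consecutive blocks. Let $\pi_k$ be the projection onto the $k$-th block, and let $Q_k=\sum_{i\le k}\pi_i$. Suppose that a linear bijection $S$ from $F$ onto a normed space satisfies

$$\|S\pi_k\|\le C,\qquad\|\pi_kS^{-1}\|\le C,\qquad\|SQ_kS^{-1}\|\le C$$

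for every $k$. Then $(Sx_j)$ is $2(C+C^3)$-basic.

### Proof

Every partial sum projection $P$ of $(x_j)$ equals $Q_{k-1}+\pi_kP\pi_k$ for some $k$. Hence $\|SPS^{-1}\|\le C+C^3$. ∎

## 3. POSITIVE CHANGES OF BASIS

### Proposition 5

Let $(e_j)$ be a basis of an infinite-dimensional Banach space $E$. Then $E$ has a basis $(d_j)$, consisting of finite non-negative combinations of the $e_j$, such that the defects of the finite intervals $(d_j)_{j\in I}$ are unbounded.

### Proof

We may assume that $(e_j)$ is normalized and 1-basic. Call a basis of some $E_I$ *admissible* if it consists of positive vectors.

Suppose that, for some $C$, every tail of $(e_j)$ carries $C$-basic admissible bases of arbitrarily large defect. Choose such bases on disjoint intervals, with defects tending to infinity, and substitute them for the corresponding $e_j$. This gives $(d_j)$.

We therefore assume the following, and derive a contradiction.

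**(H)** For every $C$ there are $n(C)$ and $G(C)$ such that every $C$-basic admissible basis with $\min I>n(C)$ has defect at most $G(C)$.

After discarding finitely many $e_j$, we have $n(7)=0$. Put $G=G(7)$.

*Step 1. For every $C$ there is $m(C)$ with the following property. Let $(x_j)$ be a $C$-basic admissible basis with $\min I>m(C)$, divided into $m$ consecutive blocks. Let $u_i\ge0$ and $a_i\ge0$ be a vector and a functional supported on the $i$-th block, where order and support refer to $(x_j)$. If*

$$a_i(u_i)=1,\qquad\|u_i\|\le C,\qquad\Big\|\sum a_i\Big\|\le C,$$

*then $m\le m(C)$.*

Put $a=\sum a_i$ and $a_{m+1}=0$. If $\min I>n(C)$, then by (H) every sum of distinct $a_i$ with arbitrary signs has norm at most $CG(C)$. Let

$$S=\mathrm{Id}+\sum_{i\ge2}u_{i-1}\otimes a_i .$$

This operator is invertible and $a_iS=a_i+a_{i+1}$. Therefore the functionals $a_iS^{-1}=\sum_{l\ge i}(-1)^{l-i}a_l$ have norm at most $CG(C)$. Moreover,

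$$\pi_kS^{-1}=\pi_k-u_k\otimes a_{k+1}S^{-1},\qquad SQ_kS^{-1}=Q_k-u_k\otimes a_{k+1}S^{-1}.$$

By Lemma 4, $(Sx_j)$ is an admissible $C'$-basic basis, where $C'$ depends only on $C$.

The functional $b=\sum(-1)^ia_iS^{-1}$ satisfies $|b(Sx_j)|=a(x_j)\le a(Sx_j)$ and $|b(u_m)|=m$. If also $\min I>n(C')$, then (H) gives $m\le C^2G(C')$. This proves Step 1.

*Step 2. For every $C$ there is a bound on the number $m$ of consecutive intervals which carry positive vectors $u_i$ and positive functionals $a_i$, relative to $(e_j)$, with*

$$a_i(u_i)=1,\qquad\|a_i\|\le C,\qquad\Big\|\sum u_i\Big\|\le C.$$

Put $s_i=u_1+\dots+u_i$, so that $\|s_i\|\le C$, and let $S=\mathrm{Id}+\sum_{i\ge2}s_{i-1}\otimes a_i$. With $a_{m+1}=0$ we have

$$S^{-1}=\mathrm{Id}-\sum_{i\ge2}u_{i-1}\otimes a_i,\qquad SQ_kS^{-1}=Q_k-s_k\otimes a_{k+1}.$$

By Lemma 4, $(Se_j)$ is admissible and $C'$-basic, where $C'\ge C$ depends only on $C$.

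Relative to $(Se_j)$, the vector $Su_i=s_i$ and the functional $a_iS^{-1}=a_i-a_{i+1}$ are positive and supported on the $i$-th block. Their pairing is 1, and $\sum a_iS^{-1}=a_1$. If we discard the first $m(C')$ intervals before forming $S$, Step 1 applies. Hence $m\le2m(C')$.

*Step 3. The summing functionals.*

Put $\sigma_I=\sum_{j\in I}e_j'$. The norm $\|\sigma_I\|$ increases with $I$. By Step 1 with $u_i=e_i$ and $a_i=e_i'$, it is unbounded on every tail.

Write $\lambda_I(x)=|\sigma_I(x)|/\|\sigma_I\|$, and $\lambda_\emptyset=0$. Let $\omega(n)$ be the supremum of $\sum_{i=1}^n\lambda_{I_i}(x)$ over all $\|x\|\le1$ and all pairwise disjoint finite intervals $I_1,\dots,I_n$. We claim that

$$\omega(n)/n\to0.\tag{3.1}$$

Fix $\eta>0$. We may suppose $x$ finitely supported. By Lemma 3 there is $p\ge|x|$ with $\|p\|\le G$. Keep only those $I_i$ for which $\lambda_{I_i}(x)\ge\eta$, and enlarge them to consecutive intervals. Let $u_i$ be the restriction of $p$ to the enlarged interval, and let $a_i=\sigma_{I_i}/\sigma_{I_i}(p)$. Then $\|a_i\|\le1/\eta$, so Step 2 bounds the number of these intervals by a constant $m_\eta$. Thus $\omega(n)\le m_\eta+\eta n$, which proves (3.1).

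Now let $I$ be an interval which is a union of pairs $\{2i-1,2i\}$, and put $\tau_I=\sum_{j\in I}(-1)^{j+1}e_j'$. We obtain two 7-basic admissible bases of $E_I$ by using, in every pair, respectively

$$(e_{2i-1},\ 2e_{2i-1}+e_{2i})\qquad\text{and}\qquad(e_{2i},\ e_{2i-1}+2e_{2i}).$$

On both bases $\sigma_I$ takes the values 1 and 3. The functional $\tau_I$ equals $1$ on the first and $-1$ on the second. The defect of the first basis gives

$$\|\sigma_I\|\le3G\|\tau_I\|.\tag{3.2}$$

Apply Lemma 3 to $\sigma_I$ in each of the two bases. On the two resulting vectors $\tau_I$ has opposite signs. A convex combination of them is therefore a positive $u_I\in E_I$ with

$$\sigma_I(u_I)=1,\qquad\tau_I(u_I)=0,\qquad\|u_I\|\le G/\|\sigma_I\|.\tag{3.3}$$

*Step 4. A 4-basic admissible basis with defect greater than $G$.*

By (3.1) we can choose $n\ge2$ such that $\varepsilon=3G^2/n$ satisfies

$$\varepsilon G\,(9\omega(n)+12)\le1.\tag{3.4}$$

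We construct nested partitions of $\mathbb N$ into intervals, of levels $l=0,\dots,n$, such that $n^l\le\|\sigma_I\|\le2n^l$ at level $l$. Level 0 consists of the pairs. At level $l$, join consecutive intervals of level $l-1$ until the norm first reaches $n^l$, and then start again.

Fix an interval $J$ of level $n$. On $E_J$ define

$$S_l=\mathrm{Id}+\varepsilon\sum_{I\subset J\text{ of level }l}u_I\otimes\sigma_I,\qquad S=S_n\cdots S_1 .$$

The sum is a projection, so $S_l^{-1}$ is given by the same formula with $\varepsilon$ replaced by $-\varepsilon'$, where $\varepsilon'=\varepsilon/(1+\varepsilon)$. The basis $(Se_j)_{j\in J}$ is admissible. By (3.3), $\sigma_JS=(1+\varepsilon)^n\sigma_J$ and $\tau_JS=\tau_J$. By (3.2), its defect is at least

$$(1+\varepsilon)^n\frac{\|\tau_J\|}{\|\sigma_J\|}\ge\frac{1+3G^2}{3G}>G.$$

It remains to bound its projections. Fix $k\in J$. Let $\Lambda_0$ be the projection onto the coordinates up to $k$, and put $\Lambda_l=S_l\Lambda_{l-1}S_l^{-1}$. Let $I_l$ be the interval of level $l$ containing $k$. By induction, $\Lambda_l$ preserves $E_{I_l}$, is the identity to the left of $I_l$, and vanishes to its right. Hence, with $A=u_{I_l}\otimes\sigma_{I_l}$,

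$$\Lambda_l-\Lambda_{l-1}=\varepsilon A\Lambda_{l-1}-\varepsilon'(\mathrm{Id}+\varepsilon A)\Lambda_{l-1}A .$$

Let $I_l^-$ and $I_l^+$ be the parts of $I_l$ to the left and to the right of $I_{l-1}$. Suppose that $\|\Lambda_{l-1}\|\le2$, and let $\|x\|\le1$. Since $\|\sigma_{I_{l-1}}\|/\|\sigma_{I_l}\|\le2/n$, we have

$$\|A\Lambda_{l-1}x\|\le G\Big(\lambda_{I_l^-}(x)+\frac4n\Big),\qquad\|Ax\|\le G\Big(\lambda_{I_l^-}(x)+\lambda_{I_l^+}(x)+\frac2n\Big).$$

Also $\varepsilon\|A\|\le\varepsilon G\le1$. Therefore

$$\|(\Lambda_l-\Lambda_{l-1})x\|\le\varepsilon G\Big(5\lambda_{I_l^-}(x)+4\lambda_{I_l^+}(x)+\frac{12}n\Big).$$

The intervals $I_l^\pm$ are pairwise disjoint. Summing these inequalities and using (3.4), we obtain by induction that $\|\Lambda_l\|\le2$ for every $l$.

Since $\Lambda_n=S\Lambda_0S^{-1}$, the basis $(Se_j)$ is 4-basic. This contradicts (H). ∎

The next result uses large defects to gain one dimension. It gives a basis of $E_I\oplus\mathbb R$ whose components in $E_I$ are positive and whose components in $\mathbb R$ are dominated by a functional of small norm.

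### Proposition 6

There is an absolute constant $C_0$ with the following property. Let $(e_j)$ be normalized and 1-basic, and suppose that its finite intervals have unbounded defects. For every $n\ge0$ and $\delta>0$ there are a finite interval $I$ starting at $n+1$, a $C_0$-basic basis $(y_i,\beta_i)_i$ of $E_I\oplus\mathbb R$, and a functional $g$ on that space, such that

$$\|g\|\le\delta,\qquad y_i\ge0,\qquad|\beta_i|\le g(y_i,\beta_i)\quad\text{for every }i.$$

### Proof

The defect increases with the interval, is subadditive when an interval is split in two, and equals 1 on singletons. Hence, for every $r$, there are consecutive intervals $I_1,\dots,I_r$, starting at $n+1$, whose defects satisfy $k+1\le\gamma_k<k+2$. In particular $\gamma_1<3$ and $\gamma_k\le2\gamma_{k-1}$. Let $I$ be their union.

In $E_{I_k}$ choose functionals $a,b$ with $|b|\le a$, $\|b\|=1$ and $\|a\|\le1/\gamma_k$. Choose $h$ with $\|h\|=b(h)=1$ and, by Lemma 3, $p\ge|h|$ with $\|p\|\le\gamma_k$. Then $1=b(h)\le a(p)\le1$. Also $|a(h)|\le1/\gamma_k\le1/2$ and $|b(p)|\le1$. Put

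$$a_k=a,\qquad p_k=p,\qquad b_k=b-b(p)a,\qquad h_k=\frac{h-a(h)p}{1-a(h)b(p)} .$$

Then $a_k(p_k)=b_k(h_k)=1$ and $a_k(h_k)=b_k(p_k)=0$. Moreover,

$$|b_k|\le2a_k,\qquad|h_k|\le3p_k,\qquad\|b_k\|\le\tfrac32,\qquad\|h_k\|\le4.\tag{3.5}$$

We define $S:\mathbb Re_0\oplus E_I\to E_I\oplus\mathbb R$, where $e_0$ is an auxiliary unit vector. In the domain, $\mathbb Re_0$ is block 0, and $b_0$ is its coefficient functional. In the range, $\mathbb R$ is block $r+1$, with unit vector $h_{r+1}$ and coefficient functional $b_{r+1}$. Put $p_{r+1}=0$ and

$$Se_0=h_1+3p_1,\qquad Sx=x+b_k(x)(h_{k+1}-h_k)+a_k(x)(12p_k+6p_{k+1})\quad(x\in E_{I_k}).$$

By (3.5), the $E_I$-component of every $Se_j$ is positive, and the norms $\|S\pi_k\|$ have an absolute bound.

Let $x=Sz$ with $\|x\|\le1$. Then

$$b_{k+1}(x)=b_k(z)\quad(0\le k\le r),$$

$$a_1(x)=13a_1(z)+3b_0(z),\qquad a_k(x)=13a_k(z)+6a_{k-1}(z)\quad(2\le k\le r).$$

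The numbers $t_k=\gamma_k|a_k(z)|$ thus satisfy $13t_1\le1+\frac{27}2$ and $13t_k\le1+12t_{k-1}$. So $t_k\le2$ for every $k$.

For $1\le k\le r$, the projection $\rho_k=\pi_k-h_k\otimes b_k-p_k\otimes a_k$ has norm at most 8 and satisfies $\rho_kx=\rho_kz$. It follows that $\|\pi_kz\|\le8+6+2$. Also $\|\pi_0z\|\le3/2$. Therefore $S$ is bijective and $\|\pi_kS^{-1}\|\le16$.

Finally, $S$ maps block $k$ into blocks $k$ and $k+1$. Marking the projections of the range with a tilde, we have

$$SQ_kS^{-1}=\tilde Q_k+\tilde\pi_{k+1}S\pi_kS^{-1}.$$

By Lemma 4, $(Se_j)$ is $C_0$-basic for an absolute constant $C_0$.

Put $g=2a_rS^{-1}$. Then $\|g\|\le4/\gamma_r$, which is at most $\delta$ for large $r$, and

$$g(Se_j)=2a_r(e_j)\ge|b_r(e_j)|=|b_{r+1}(Se_j)|.\qquad∎$$

## 4. CONES WHICH CONTAIN A BASIS

### Theorem 7

Let $K$ be a convex cone in an infinite-dimensional Banach space $V$. Then $K$ contains a basis of $V$ if and only if both of the following conditions hold.

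7.1. The linear span of $K$ is dense in $V$.

7.2. There are a basis $(z_j)$ of $V$ and a constant $C$ such that, for every $N$, the cone $K$ contains a normalized $C$-basic sequence $v_1,\dots,v_N$ with $C$-complemented span and with $|z_j'(v_i)|\le1/N$ for all $i,j\le N$.

### Proof

If $(z_j)$ is a normalized basis contained in $K$, take $v_i=z_{N+i}$. Conversely, assume 7.1 and 7.2, and let $P_n$ be the partial sum projections of $(z_j)$.

*Step 1. A model space.*

Let $(v_i^N)_{i\le N}$ be the sequences in 7.2. Along a subsequence of the integers $N$, the limit of $\|\sum t_iv_i^N\|$ exists for every finitely supported $t$. The limit is a norm, and the convergence is uniform on bounded subsets of each $\mathbb R^m$. The unit vectors $(e_j)$ form a $C$-basic basis of the completion $E$. Taking $\hat Je_i=v_i^N$ for $i\le m$, with $N$ large, we obtain the following property.

**(R)** There is $C_1$ such that, for all $m$, $n$ and $\varepsilon>0$, there are $n'>n$ and operators $\hat J:E_{[1,m]}\to V$ and $\hat L:V\to E_{[1,m]}$, of norm at most $C_1$, with

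$$\hat L\hat J=\mathrm{Id},\qquad\hat Jy\in K\ \text{ for }y\ge0,\qquad\|\hat J-(P_{n'}-P_n)\hat J\|\le\varepsilon .$$

Property (R) survives equivalent renormings. It also passes to the basis $(d_j)$ of Proposition 5: restrict $\hat J$, and compose $\hat L$ with a partial sum projection of $(d_j)$. So we may assume that $(e_j)$ and $(z_j)$ are normalized and 1-basic, and that Proposition 6 applies to $(e_j)$.

*Step 2. The inductive choices.*

Put $\varepsilon_j=\eta2^{-j}$, where $\eta>0$ will depend only on $C_1$. We construct integers $n_k$ and $m_k$, spaces $B_k=\operatorname{span}\{z_j:n_{k-1}<j\le n_k\}$, and operators

$$J_k:E_{[1,m_k]}\to B_k,\qquad L_k:V\to E_{[1,m_k]}$$

of norm at most $2C_1$, such that $L_kJ_k=\mathrm{Id}$ and $L_k=L_k(P_{n_k}-P_{n_{k-1}})$. We start with $n_0=0$, $n_1=1$, $m_1=0$ and $J_1=L_1=0$.

Suppose that stage $k$ is complete. For $n_{k-1}<j\le n_k$ put $t_j=L_kz_j$. By 7.1 there are $u_j^+,u_j^-\in K$ with

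$$\|z_j-J_kt_j-(u_j^+-u_j^-)\|\le\varepsilon_j .$$

Apply Proposition 6 successively for these $j$, with

$$\delta_j=\varepsilon_j\big/\big(1+\|u_j^++u_j^-\|+C_1\|\,|t_j|\,\|\big).$$

We get consecutive intervals $I_j$ filling an interval $(m_k,m_{k+1}]$, bases $(y_i^j,\beta_i^j)_i$ of $E_{I_j}\oplus\mathbb R$, and functionals $g_j$.

Now apply (R) with $m=m_{k+1}$, $n=n_k$ and $\varepsilon=\min\{\varepsilon_{n_k},1/(2C_1)\}$. This gives $n_{k+1}$, $\hat J_{k+1}$ and $\hat L$. Put

$$J_{k+1}=(P_{n_{k+1}}-P_{n_k})\hat J_{k+1},\qquad L_{k+1}=(\hat LJ_{k+1})^{-1}\hat L\,(P_{n_{k+1}}-P_{n_k}).$$

Since $\|\hat LJ_{k+1}-\mathrm{Id}\|\le1/2$, these operators have the required properties.

*Step 3. A new basis of $V$.*

The operators $R_k=P_{n_k}+J_{k+1}L_{k+1}$, $k\ge0$, are uniformly bounded projections. They satisfy $R_kR_l=R_{\min(k,l)}$ and tend pointwise to the identity. They decompose $V$ into the spaces

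$$H_k=(R_k-R_{k-1})V=(B_k\cap\ker L_k)\oplus J_{k+1}E_{[1,m_{k+1}]} .$$

Thus the part removed from $B_k$ is replaced by a copy of it taken from $B_{k+1}$. More precisely, define

$$U_k:E_{(m_k,m_{k+1}]}\oplus B_k\to H_k,\qquad U_k(y,z)=z-J_kL_kz+J_{k+1}(y+L_kz).$$

To invert this map at $h$, split $L_{k+1}h=t+y$ with $t\in E_{[1,m_k]}$ and $y\in E_{(m_k,m_{k+1}]}$, and put $z=P_{n_k}h+J_kt$. So $U_k$ is an isomorphism, and $\|U_k\|$ and $\|U_k^{-1}\|$ are bounded in terms of $C_1$.

The domain of $U_k$ is the sum of the spaces $E_{I_j}\oplus\mathbb Rz_j$, with contractive partial sum projections. For $n_{k-1}<j\le n_k$ put

$$A_j(y,\beta)=U_k(y,\beta z_j)=J_{k+1}(y+\beta t_j)+\beta(z_j-J_kt_j)\qquad(y\in E_{I_j},\ \beta\in\mathbb R).$$

The ranges of the $A_j$ form a finite-dimensional decomposition of $V$. The vectors $A_j(y_i^j,\beta_i^j)$, ordered first by $j$ and then by $i$, form a basis of $V$. Let $\Theta_j$ be the projection onto the range of $A_j$, followed by $A_j^{-1}$. Then $\|\Theta_j\|\le C_2$, where $C_2$ depends only on $C_1$.

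*Step 4. Moving the basis into $K$.*

For $n_{k-1}<j\le n_k$ define

$$\hat A_j(y,\beta)=\hat J_{k+1}(y+\beta t_j)+\beta(u_j^+-u_j^-)+g_j(y,\beta)\big(u_j^++u_j^-+\hat J_{k+1}|t_j|\big).$$

Let $(y,\beta)=(y_i^j,\beta_i^j)$ and $g=g_j(y,\beta)$. Since $y\ge0$ and $g\ge|\beta|$,

$$\hat A_j(y,\beta)=\hat J_{k+1}\big(y+\beta t_j+g|t_j|\big)+(g+\beta)u_j^++(g-\beta)u_j^-\in K .$$

The choices in Step 2 give $\|\hat A_j-A_j\|\le(3+2C_1)\varepsilon_j$. Hence

$$\Delta=\sum_j(\hat A_j-A_j)\Theta_j$$

has norm at most $(3+2C_1)C_2\eta$, which is less than 1 for small $\eta$. The automorphism $\mathrm{Id}+\Delta$ carries the basis of Step 3 to the vectors $\hat A_j(y_i^j,\beta_i^j)$. These form a basis of $V$ contained in $K$. ∎

### Corollary 8

Let $K$ be a convex cone with dense span in an infinite-dimensional Banach space $V$.

8.1. The cone $K$ contains a basis of $V$ if and only if $V=V_0\oplus Z$, where $V_0$ has a basis (possibly finite or empty) and $Z$ is infinite-dimensional with a basis contained in $K$.

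8.2. If $V$ is reflexive and has a basis, then $K$ contains a basis of $V$ if and only if it contains an infinite basic sequence with complemented span.

8.3. If $V$ is superreflexive and has a basis, then $K$ contains a basis of $V$ if and only if, for some $C$, it contains $C$-basic sequences of every finite length with $C$-complemented span.

### Proof

The conditions are clearly necessary. For sufficiency we verify 7.2.

In 8.1, interlace the two bases to form $(z_j)$, and take $N$ consecutive terms far along the normalized basis of $Z$.

In 8.2, let $(z_j)$ be any basis. The normalized basic sequence is weakly null, so $N$ consecutive terms sufficiently far along will do.

In 8.3, let $(z_j)$ be any basis, and normalize the given sequences. By (A), $\sum_i|z_j'(v_i)|^{s'}\le(c\|z_j'\|)^{s'}$, where $s'$ is the exponent conjugate to $s$. So the number of indices $i$ such that $|z_j'(v_i)|>1/N$ for some $j\le N$ is bounded independently of the length of the sequence. A long enough sequence has $N$ consecutive terms which avoid these indices, and their span is $C^2$-complemented. ∎

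### Theorem 9

Let $K$ be a convex cone with dense span in $V$, in one of the following cases:

- $V=\ell_p$ with $1<p<\infty$;
- $V=L_p$ with $2\le p<\infty$;
- $V=L_p$ with $1<p<\infty$, and $K$ consists of non-negative functions.

Then $K$ contains a basis of $V$ if and only if it contains a weakly null sequence of unit vectors. If the closure of $K$ is pointed, this holds if and only if $K$ has no bounded base.

### Proof

The first assertion follows from 8.2 and (B). In the third case, note that a non-negative weakly null sequence tends to $0$ in $L_1$, and so in measure.

The second equivalence is known, and we recall the argument. A bounded base excludes weakly null sequences of unit vectors. Conversely, suppose that there is no such sequence. The weak topology is metrizable on the unit ball, so the weak closure $A$ of the set of unit vectors of $K$ is a weakly compact subset of $\overline K\setminus\{0\}$.

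If $0$ belonged to the closed convex hull of $A$, it would be an extreme point of that hull, because $\overline K$ is pointed. Milman's theorem would then give $0\in A$. Hence some functional is at least 1 on $A$, and $K$ has a bounded base. ∎

For example, for every $1<p<\infty$ the space $L_p$ has a basis of polynomials with non-negative coefficients. Indeed, these polynomials have dense span, and the normalized monomials are weakly null.

### Theorem 10

For $1<p<2$ there is a closed pointed convex cone in $L_p$ which has dense span and no bounded base, and which contains no basis of $L_p$.

### Proof

Fix $p<s<r<2$. Let $(\theta_i)$ be independent symmetric $r$-stable random variables, normalized in $L_p$. Their closed span $Z$ is isometric to $\ell_r$, its elements have mean zero, and $\|y\|_s=c_s\|y\|_p$ on $Z$ for a constant $c_s$ (see [1]). Let $Z_+$ correspond to the positive cone of $\ell_r$.

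Choose $(h_j)$ dense in the set of unit vectors of mean zero. Let $B$ be the closed convex hull of the functions $1\pm2^{-j}h_j$, which is compact, and put

$$K=Z_++\mathbb R_+B .$$

The integral equals 1 on $B$ and vanishes on $Z$. It follows that $K$ is closed and pointed. Its span is dense. It has no bounded base, since $(\theta_i)$ is weakly null.

Suppose that $K$ contains a normalized basis $(x_n)$. Then $\int x_n\to0$, and so $\operatorname{dist}(x_n,Z_+)\to0$. Perturbing $N$ consecutive terms far along this basis, we get a normalized $C$-basic sequence $y_1,\dots,y_N$ in $Z_+$ and a projection $\Pi$ from $L_p$ onto its span $F$, with $\|\Pi\|\le C$. Here and below the constants are independent of $N$.

For $\psi$ in the range of the adjoint $\Pi'$ and $x\in L_p$,

$$\Big|\int\psi x\Big|=\Big|\int\psi\,\Pi x\Big|\le c_sC\|\psi\|_{s'}\|x\|_p .$$

Thus $\|\psi\|_{p'}\le c_sC\|\psi\|_{s'}$. Since $2<s'<p'$, Hölder's inequality gives $\|\psi\|_2\le\|\psi\|_{p'}\le C'\|\psi\|_2$. The range of $\Pi'$ is $C$-isomorphic to $F'$, so $F$ is uniformly isomorphic to a Euclidean space. In particular, the mean of $\|\sum\pm y_i\|^2$ over all signs is $O(N)$.

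Regard the $y_i$ as non-negative elements of $\ell_r$. Khintchine's inequality gives $\|(\sum y_i^2)^{1/2}\|_r=O(N^{1/2})$. Coordinatewise we have $\sum y_i^r\le(\sum y_i)^{2-r}(\sum y_i^2)^{r-1}$. Summing over the coordinates and applying Hölder's inequality again,

$$N\le\Big\|\sum y_i\Big\|_r^{2-r}\ \Big\|\Big(\sum y_i^2\Big)^{1/2}\Big\|_r^{2r-2}.$$

Therefore $\|\sum y_i\|\ge cN$ for some $c>0$. For large $N$ this contradicts (A). ∎

## 5. COORDINATE OPTIMUMS

### Theorem 11

Let $Y$ be an infinite-dimensional Banach space, and let $x_0\in D$. Then $x_0$ is a coordinate optimum of (1) if and only if there are a basis of $Y$, with coefficient functionals $z_j$, and a constant $C$, such that:

11.1. Every $z_j$ belongs to the norm closure of the linear span of $M$.

11.2. For every $N$, the cone $M$ contains a normalized $C$-basic sequence of length $N$ whose span is $C$-complemented in $Y'$ and whose terms are within $1/N$ of $\operatorname{span}\{z_j:j>N\}$.

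If $Y$ is reflexive and has a basis, then $x_0$ is a coordinate optimum if and only if $M$ separates the points of $Y$ and contains an infinite basic sequence with complemented span.

### Proof

Suppose first that $Y$ is reflexive. The bases of $Y'$ are then exactly the sequences of coefficient functionals of bases of $Y$. Also, $M$ separates points if and only if its span is dense. So the last assertion is 8.2.

In the general case, necessity is clear. For sufficiency, renorm $Y$ so that its basis is normalized and 1-basic. Let $P_n$ be the adjoints of its partial sum projections. We repeat the proof of Theorem 7 with $V=Y'$ and $K=M$.

Condition 11.2 gives (R). Condition 11.1 allows the choice of $u_j^\pm$, because $z_j-J_kt_j$ is a finite combination of the $z_i$. All the estimates remain valid. Step 3 now gives a basis $(\xi_n)$ of the closed span of the $z_j$, with uniformly bounded partial sum projections defined on all of $Y'$.

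Each of these projections, and each $\Theta_j$, is unchanged by composition on the right with $P_m$ for large $m$. They are therefore weak* continuous. Since $P_{n_k}R_k=P_{n_k}$, the preadjoint of $R_k$ fixes the first $n_k$ vectors of the given basis of $Y$. Hence the preadjoints of the partial sum projections tend pointwise to the identity, and $(\xi_n)$ is the sequence of coefficient functionals of a basis of $Y$.

Finally, $\Delta$ is a norm limit of adjoint operators. So $\mathrm{Id}+\Delta$ is the adjoint of an automorphism of $Y$. The functionals $(\mathrm{Id}+\Delta)\xi_n\in M$ are thus the coefficient functionals of a basis of $Y$. ∎

### Theorem 12

Suppose that $Y_+-Y_+$ is dense in $Y$, and that one of the following holds:

- $Y=\ell_q$ with $1<q<\infty$;
- $Y=L_q$ with $1<q\le2$;
- $Y=L_q$ with $1<q<\infty$, and $Y_+$ is the usual positive cone.

Then $x_0\in D$ is a coordinate optimum of (1) if and only if $\Gamma$ is pointed and has empty interior.

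For every $2<q<\infty$ there are an ordering cone with dense span in $L_q$ and a program (1) for which this equivalence fails.

### Proof

The cone $M$ is closed, and it is pointed because $Y_+-Y_+$ is dense. Its span is dense if and only if $\Gamma$ is pointed.

By the bipolar theorem, $y\in Y$ satisfies $y'(y)\ge\|y'\|$ for all $y'\in M$ if and only if the closed unit ball centred at $y$ lies in $\Gamma$. So $M$ has a bounded base if and only if $\Gamma$ has interior points. The first assertion now follows from Theorem 9, applied to $M\subset Y'$.

For the second, let $K\subset L_{q'}$ be the cone of Theorem 10. Let $Y_+\subset L_q$ be its dual cone, which is pointed and has dense span. Take $D=Y_+$, $f$ the identity and $x_0=0$. Then $M=K$, and $\Gamma=Y_+$ is pointed with empty interior. But $x_0$ is not a coordinate optimum. ∎

### Remark 13

Theorem 12 also covers optimums which are only proper. Let $Y$ be a separable Hilbert space with $Y_+-Y_+$ dense. Suppose, as in Theorem 3 of [2], that $M$ contains a strictly positive functional $y_0'$.

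The kernel of the maximal operator constructed there is the common kernel of the strictly positive elements of $M$. Since $y_0'+M$ consists of such elements, this kernel is $Y_0=\Gamma\cap(-\Gamma)$. Suppose that $Y_0$ has infinite codimension, and let $T$ be the quotient map onto $W=Y/Y_0$. Apply Theorem 12 to $Tf$, with ordering cone $T(\Gamma)$. We find that $x_0$ is a proper $(T,W)$-optimum for the coordinatewise order of some basis of $W$ if and only if $\Gamma$ has empty interior.

### Remark 14

In these results the order of a basis cannot be replaced by that of a Banach lattice. If $x_0$ is a strongly proper $(T,W)$-optimum and $W$ is a Banach lattice, then $T'(W'_+)\subset M$, and so $M-M=Y'$.

Now take $Y=\ell_2$ with its usual order. Let $D$ be the cone of sequences with non-negative partial sums, $f$ the identity and $x_0=0$. Then $\Gamma=D$ is pointed and has empty interior, so $x_0$ is a coordinate optimum. But $M$ consists of the non-increasing non-negative sequences in $\ell_2$. Their terms are $O(j^{-1/2})$, and hence $M-M\ne\ell_2$.
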